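# Near-Optimal Algorithms for Stochastic Bandits with Anonymous Feedback and Unknown Adversarial Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which rewards arrive late and the player sees only the total that arrives in each round. We give an algorithm that is told nothing about the delays and has regret $\widetilde O(\sqrt{KT}+Kd)$ with $K$ arms and mean delay $d$, even when an oblivious adversary makes the delays depend on the round, the arm and the reward. The algorithm is minimax optimal up to logarithmic factors under every bound on the tail of the delays, including those with infinite mean, and it extends to linear bandits.

## 1 Introduction

This paper is about stochastic bandits whose feedback is both delayed and anonymous. In the classical problem (Lai and Robbins, 1985), the reward of an action is seen at once. Late rewards are also well understood, provided each one is labelled with the action that earned it (Joulani et al., 2013; Lancewicki et al., 2021). Often there is no such label: an advertiser sees today's sales, but not which past campaign produced them. Pike-Burke et al. (2018) introduced a model for this situation.

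The algorithms with good worst-case guarantees in this model must be told how long the delays are. They hold an action for a long stretch, and widen their confidence intervals by the amount of reward that may leak into or out of it. Yet the delay is exactly what anonymous feedback hides. Wang et al. (2021) raised the problem of learning without this knowledge, and gave an algorithm that eventually does well on each fixed instance. This leaves a basic question open: what is the worst-case regret when the delays are unknown, and is it larger than when they are known?

### 1.1 The model

A player chooses one of $K$ arms in each of $T$ rounds. Each pull generates a random reward whose mean depends only on the arm. The reward is paid out over the current and later rounds, on a schedule that may depend on the round, the arm and the reward itself. In each round the player observes the sum of all payments that fall due, and nothing else.

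Let $\varphi(u)$ be the largest expected amount of one pull's reward that is paid at least $u$ rounds late, and put $d(w)=\sum_{1\le u\le w}\varphi(u)$. We call $d=d(\infty)$ the *mean delay*. If every reward is paid after an independent copy of a random delay $\tau$, then $d\le\mathbb E[\tau]$.

In that special case, Pike-Burke et al. (2018) obtain regret $O(\sqrt{KT\log K}+K\,\mathbb E[\tau]\log T)$ when $\mathbb E[\tau]$ is known. Running their algorithm with the guess $\sqrt{T/K}$ gives $\widetilde O(\sqrt{KT}+K\,\mathbb E[\tau]^2)$ without this knowledge. (Throughout, $\widetilde O$ hides polylogarithmic factors.)

Wang et al. (2021) allow arm-dependent schedules and need no prior knowledge. Their bound is $O(\sum_i\log T/\Delta_i)$, where the $\Delta_i$ are the gaps of the suboptimal arms, plus a term that depends on the delays but not on $T$. We show in Section 5.2 that any such term must be exponential in $\sqrt d$.

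### 1.2 Our results

We show that, up to logarithmic factors, ignorance of the delays costs nothing in the worst case.

**Theorem** (Theorems 1 and 8, informal). *There is an algorithm (DOSE, Algorithm 1) that takes no information about the delays and, with high probability, has regret*
$$\widetilde O\big(\sqrt{KT}+K\,d(T/K)\big)\;\le\;\widetilde O\big(\sqrt{KT}+Kd\big).$$
*For every tail bound $\varphi$, the left-hand side is minimax optimal up to logarithmic factors, even among algorithms that know $\varphi$.*

For example, take $K$ constant and delays of about $T^{3/4}$ rounds. The earlier guarantees for unknown delays are vacuous, while ours is $\widetilde O(T^{3/4})$. If instead $\varphi(u)=u^{-\alpha}$ with $0<\alpha<1$, the mean delay is infinite. The minimax regret is then $\widetilde\Theta(\sqrt{KT}+K^\alpha T^{1-\alpha})$, and we attain it without knowing $\alpha$.

The algorithm is a reduction to a query problem that involves no delays, so it also applies to structured action sets. For linear bandits in dimension $k$ it has regret $\widetilde O(k\sqrt T+k^{3/2}d)$, however the delays depend on the action.

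Two limitations of the result are necessary. Any algorithm with our guarantee must pay nearly $\sqrt{KT}$ even on a fixed instance with constant gaps and no delay. Moreover, the guarantee is impossible if the adversary can adapt the delays to the player's past actions.

### 1.3 Related work

The closest works are those of Pike-Burke et al. (2018) and Wang et al. (2021). Our parameter $d$ is the quantity $d_1$ of the latter, up to the indexing of lags. Both papers remark that no lower bound specific to anonymous feedback was known. Garg and Akash (2019) treat rewards spread over a window of known length, and Pedramfar and Aggarwal (2023) obtain $T^{2/3}$-type bounds for submodular rewards. The version with adversarial rewards is studied by Cesa-Bianchi et al. (2018) and Wan et al. (2022).

With labelled feedback and reward-independent delays, Lancewicki et al. (2021) show that the additive cost is about the median delay, with no factor of $K$. Manegueu et al. (2020) consider arm-dependent delays with polynomial tails of known exponent. Schlisselberg et al. (2026) study delayed linear bandits. The player in these works knows which action produced each observed reward.

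We use several existing techniques. Two come from the corruption-robust algorithm of Gupta et al. (2019): an action that looks bad is tried at a reduced rate instead of being eliminated, and the error inherited from an epoch shrinks faster than the epochs grow. Cancelling an arbitrary confounder with a centered random perturbation is standard in semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018). Randomizing whole blocks of time is the switchback design (see Bojinov et al., 2023), and our confidence intervals are a variant of the classical sign-test intervals for a median. Finally, the errors in our query problem are a form of gap-dependent misspecification (Liu et al., 2023; Liu et al., 2024).

## 2 Setup: Stochastic Bandits with Anonymous Feedback

Let $\mathcal A$ be a finite set of actions, and let $\mathcal F$ be a known class of functions from $\mathcal A$ to $[0,1]$. The mean rewards are given by an unknown $\mu\in\mathcal F$. Fix a maximizer $a^\star$ of $\mu$, and write $\Delta(a)=\mu(a^\star)-\mu(a)$.

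Before the game, an adversary fixes a distribution $\nu_{t,a}$ over real sequences $x=(x(0),x(1),\dots)$ for every round $t$ and action $a$. It must satisfy
$$\sum_{u\ge0}|x(u)|\le1\ \text{ almost surely},\qquad \mathbb E_{x\sim\nu_{t,a}}\sum_{u\ge0}x(u)=\mu(a).$$
The game lasts $T\ge2$ rounds. In round $t$:

1. The player picks $a_t\in\mathcal A$, possibly at random.
2. A sequence $X_t\sim\nu_{t,a_t}$ is drawn with fresh randomness and kept hidden.
3. The player observes $Y_t=\sum_{s\le t}X_s(t-s)$.

The regret is $\mathcal R(T)=\sum_{t=1}^T\Delta(a_t)$. We measure the delays by
$$\varphi(u)=\sup_{t,a}\ \mathbb E_{x\sim\nu_{t,a}}\sum_{v\ge u}|x(v)|,\qquad d(w)=\sum_{1\le u\le w}\varphi(u).$$
Since $\varphi$ is nonincreasing, $d(nw)\le n\,d(w)$ for positive integers $n$ and $w$. The player knows nothing about $\varphi$.

The class $\mathcal F$ enters only through the following notion.

**Definition.** Let $Q\ge1$ be an integer and let $\kappa\ge1$. A *$(Q,\kappa)$-optimizer* for $\mathcal F$ is a deterministic procedure that adaptively queries at most $Q$ actions, receives a real answer to each, and outputs an action. It must satisfy the following for all $\mu\in\mathcal F$, $b\in\mathbb R$ and $\eta\ge1/T$, none of which it is given. If the answer $f$ to every query $a$ obeys
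$$\big|f-(\mu(a)-b)\big|\le\eta+\Delta(a)/\kappa,\tag{1}$$
then the output has gap at most $\kappa\eta$.

**Remarks.** For $K$ unrelated arms, querying every arm and returning the best answer is a $(K,3)$-optimizer; see Section 4.1.

The model of Pike-Burke et al. is the case where $X_t$ has a single nonzero entry, at an i.i.d. lag independent of the arm and the reward. The stochastic model of Wang et al. is the case of nonnegative entries with $\nu_{t,a}$ independent of $t$. We also allow negative entries, such as a promotion that borrows from next week's sales. If each reward is paid at a single lag whose mean is at most $D$, with a law that may vary with $t$ and $a$, then $\varphi(u)\le D/u$ and $d(T)\le D(1+\ln T)$.

## 3 The DOSE Algorithm

The algorithm works in epochs of geometrically growing length, and carries only one action, the *leader*, from each epoch to the next. An action that looks bad cannot be dismissed, because its reward may still be on the way. It also cannot be played for a long stretch, because it may really be bad. We therefore dilute it: over a long block of rounds we play it with a small probability, the *dose*, and play the leader otherwise. The dose is doubled until its effect becomes visible.

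Delays distort such a measurement in two ways. Some of the tested action's reward leaks out of the block. This error is proportional to the dose, so dilution does not amplify it. In addition, old reward leaks into the block, and this can swamp the effect of a small dose. However, the incoming reward is determined before the block begins. If we perturb the dose by a random sign, this error becomes symmetric, and its size shows up in the spread of repeated measurements.

Formally, epoch $m$ has a leader $\ell_m$ and a block length $W_m=4^m$. A *block at dose $q$* for action $a$ consists of $W_m$ rounds. In each of them we independently play $a$ with probability $q$, and $\ell_m$ otherwise. The *value* of the block is the average of its observations.

An *experiment on $(a,p)$*, where $p\le1/2$, repeats the following pair of blocks $\lambda$ times:

1. Play a block at dose $p$, with value $y$.
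2. Draw a uniform sign $\xi\in\{-1,1\}$ and play a block at dose $(1+\xi)p$, with value $y'$.
3. Record $U=\xi(y'-y)$.

The experiment returns the $(\lambda/4)$-th smallest record $U^-$ and the $(\lambda/4)$-th largest record $U^+$. Given a threshold $g$, it *succeeds* if $U^+-U^-\le g$, and *fails* otherwise.

---

**Algorithm 1.** DOSE: Delay-Oblivious Switchback Experiments

**Parameters:** confidence $\delta\in(0,1)$, horizon $T$, a $(Q,\kappa)$-optimizer.

Set $J=\lceil\log_2T\rceil$, $\lambda=64\lceil\ln(5T/\delta)\rceil$ and $n=4JQ\lambda$. Choose $\ell_1$ arbitrarily.

**For** epochs $m=1,2,\dots$, until $T$ rounds have been played:

1. Set $g=8\cdot2^{-m}$. During the epoch, double $g$ after every $Q$-th failed experiment.
2. Start a fresh copy of the optimizer. When it queries $a$, do the following for $p=2^{-m},2^{-m+1},\dots,1/2$:
   - Repeat experiments on $(a,p)$ until one succeeds.
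   - If that experiment has $|U^-|\ge18\kappa g$, or if $p=1/2$, answer $U^-/p$ and move to the next query.
3. Let $\ell_{m+1}$ be the optimizer's output.
4. Play $\ell_m$ until the epoch has lasted $nW_m$ rounds.

---

Our main result bounds the regret of this algorithm.

**Theorem 1.** *Let $L=\log(T/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathcal R(T)=O\Big(\kappa L\sqrt{QT}+\kappa L^4\,Q\,d(T/Q)\Big).$$

Taking $\delta=1/T$ gives the same bound in expectation. The rest of this section proves the theorem. We first check that the work of an epoch fits in its allotted time.

**Lemma 2.** *Every epoch $m$ that is started satisfies $2^m\le T$, and its experiments use at most $n$ blocks.*

*Proof.* The first claim is clear for $m=1$. If epoch $m\ge2$ is started, then $T\ge n4^{m-1}\ge4^m$. In particular $m\le J$.

Each query uses at most $m$ doses, so at most $JQ$ experiments succeed. The total absolute reward generated in the game is at most $T$. Hence each block value is at most $T/W_m$ in absolute value, and $U^+-U^-\le4T/W_m$. After $JQ$ failures we have $g=8\cdot2^{J-m}\ge4T/W_m$, so no further experiment fails. There are therefore at most $2JQ$ experiments, of $2\lambda$ blocks each. ∎

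Define
$$\varepsilon_m=2^{-m},\qquad \beta_m=\frac{d(W_m)}{W_m},\qquad \sigma_m=\varepsilon_m+J\beta_m .$$
We drop the index $m$ when the epoch is clear. For a block $B$ with last round $e$, let
$$\mu_B(a)=\frac1W\sum_{t\in B}\mathbb E_{x\sim\nu_{t,a}}\sum_{u\le e-t}x(u),\qquad S_B=\frac1W\sum_{s<\min B}\ \sum_{t\in B}X_s(t-s).$$
Thus $\mu_B(a)$ counts the reward that is both generated and paid within $B$, while $S_B$ is the *spill* into $B$ from earlier rounds. For every action $a$,
$$|\mu_B(a)-\mu(a)|\le\frac1W\sum_{t\in B}\varphi(e-t+1)=\beta.\tag{2}$$

In what follows, conditioning on the past includes conditioning on the hidden sequences drawn so far. The value of a block $B$ at dose $q$ is
$$S_B+(1-q)\mu_B(\ell)+q\,\mu_B(a)+\zeta_B .$$
Given the past and the dose, $S_B$ is fixed, and $\zeta_B$ is an average of $W$ independent centered variables of variance at most $1$. By Chebyshev's inequality,
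$$\Pr\big[\,|\zeta_B|>8\varepsilon\ \big|\ \text{past, dose}\,\big]\le1/64.\tag{3}$$

Now consider a pair $(B,B')$ in an experiment on $(a,p)$. Its record is
$$U=p\big(\mu_{B'}(a)-\mu_{B'}(\ell)\big)+Z,\qquad Z=\xi c+\xi\zeta_{B'},$$
where
$$c=S_{B'}-S_B-\zeta_B+(1-p)\big(\mu_{B'}(\ell)-\mu_B(\ell)\big)+p\big(\mu_{B'}(a)-\mu_B(a)\big).$$
The key fact is that $c$ is determined before $\xi$ is drawn. Write $\gamma(a)=\mu(a)-\mu(\ell)$. By (2),
$$|U-p\gamma(a)-Z|\le2p\beta,\qquad |Z|\le|S_B|+|S_{B'}|+|\zeta_B|+|\zeta_{B'}|+2\beta.\tag{4}$$

Call the pair *noisy* if $\max\{|\zeta_B|,|\zeta_{B'}|\}>8\varepsilon$. Let $r_t$ be the expectation of $\Delta(a_t)$ given everything that precedes the draw of $a_t$. Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** In every completed experiment, at least $\lambda/4$ pairs have $Z\le8\varepsilon$, and at least $\lambda/4$ pairs have $Z\ge-8\varepsilon$.
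- **(E2)** In every completed experiment, at most $\lambda/8$ pairs are noisy.
- **(E3)** In every epoch, the completed blocks satisfy $\sum_B|S_B|\le4n\beta+\lambda\varepsilon$.
- **(E4)** $\mathcal R(T)\le2\sum_tr_t+\lambda$.

**Lemma 3.** *The event $\mathcal E$ has probability at least $1-\delta$.*

*Proof.* Fix an experiment and condition on the past at its start. In each pair, $\xi c\le0$ with conditional probability at least $1/2$. By (3), it follows that $Z\le8\varepsilon$ with conditional probability at least $63/128$. The same holds for $Z\ge-8\varepsilon$. Also by (3), each pair is noisy with conditional probability at most $1/32$.

To violate (E1) or (E2), one of these three counts must deviate from the sum of its conditional means by at least $3\lambda/32$. By Lemma 11(a), each such deviation has probability at most $\exp(-2\lambda(3/32)^2)\le e^{-\lambda/64}$.

For (E3), fix an epoch and divide its rounds into $n$ blocks of length $W$. This schedule is deterministic. For a round $t\le T$, let $u_t\ge1$ be the distance to the next round that begins one of these blocks, and set $V_t=\sum_{v\ge u_t}|X_t(v)|$. If there is no such round, set $V_t=0$. An entry $X_t(v)$ contributes to the spill of at most one block of the epoch, and only if $v\ge u_t$. Hence
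$$W\sum_B|S_B|\le\sum_tV_t.$$
Each $V_t$ lies in $[0,1]$ and has conditional mean at most $\varphi(u_t)$. Over the rounds of the epoch, these means sum to at most $n\,d(W)$. Fewer than $nW$ rounds precede the epoch, and over those the means sum to at most $d(nW)\le n\,d(W)$. By Lemma 11(b), $\sum_tV_t\le4n\,d(W)+\lambda$ except with probability $e^{-\lambda}$. Dividing by $W$ gives (E3).

Lemma 11(b) also gives (E4) except with probability $e^{-\lambda}$. There are at most $T$ experiments and $T$ epochs. Altogether we have excluded at most $5T$ events, each of probability at most $\delta/(5T)$. ∎

From here on the argument is deterministic. A successful experiment is accurate, however large the spill may have been.

**Lemma 4.** *On $\mathcal E$, an experiment on $(a,p)$ that succeeds with threshold $g$ satisfies*
$$|U^--p\gamma(a)|\le2g+2p\beta .$$

*Proof.* By (E1) and (4), at least $\lambda/4$ records are at most $p\gamma(a)+2p\beta+8\varepsilon$, and so is $U^-$. Likewise $U^+\ge p\gamma(a)-2p\beta-8\varepsilon$. The claim follows from $U^-\ge U^+-g$ and $g\ge8\varepsilon$. ∎

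Conversely, a failure at a large threshold uses up much of the epoch's spill. This keeps the threshold small.

**Lemma 5.** *On $\mathcal E$, we have $g\le1024\,\sigma_m$ throughout epoch $m$.*

*Proof.* Consider an experiment that fails at a threshold $g>64\varepsilon+512J\beta$. At least $\lambda/4$ of its records satisfy $|U-p\gamma(a)|>g/2$, since otherwise both $U^-$ and $U^+$ would be within $g/2$ of $p\gamma(a)$. By (E2), at least $\lambda/8$ of these records come from pairs that are not noisy. For each such pair, (4) and $p\le1/2$ give
$$|S_B|+|S_{B'}|\ge g/2-16\varepsilon-3\beta\ge g/4 .$$
The blocks of this experiment thus have total absolute spill at least $\lambda g/32$.

Doubling this threshold would take $Q$ such failures. Their total absolute spill would be at least
$$Q\lambda g/32>2Q\lambda\varepsilon+16JQ\lambda\beta\ge\lambda\varepsilon+4n\beta,$$
which contradicts (E3). Hence $g$ never exceeds $2(64\varepsilon+512J\beta)$. ∎

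We can now control both the cost of a query and the quality of its answer.

**Lemma 6.** *On $\mathcal E$, the following hold for every query $a$ in epoch $m$.*

*(a) Every experiment on $(a,p)$ that is started has $p\,|\gamma(a)|=O(\kappa\sigma_m)$.*

*(b) If the query is answered, then the answer $f$ satisfies*
$$|f-\gamma(a)|\le4100\,\sigma_m+\frac{|\gamma(a)|}{8\kappa}.$$

*Proof.* (a) For the first dose, $p|\gamma(a)|\le2^{-m}\le\sigma_m$. For a later dose $p$, the successful experiment at dose $p/2$ had $|U^-|<18\kappa g$, where $g$ was the threshold at that time. Lemma 4 gives $(p/2)|\gamma(a)|\le20\kappa g+p\beta$. Now apply Lemma 5.

(b) By Lemma 4, $|f-\gamma(a)|\le2g/p+2\beta$. If $p=1/2$, this is at most $4g+2\beta\le4100\,\sigma_m$. Otherwise $|U^-|\ge18\kappa g$, and Lemma 4 gives $p|\gamma(a)|+2p\beta\ge16\kappa g$. Therefore
$$|f-\gamma(a)|\le\frac{|\gamma(a)|+2\beta}{8\kappa}+2\beta\le\frac{|\gamma(a)|}{8\kappa}+3\sigma_m .\qquad∎$$

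It follows that the gap of the leader contracts.

**Lemma 7.** *On $\mathcal E$, every completed epoch $m$ satisfies*
$$\Delta(\ell_{m+1})\le\tfrac18\Delta(\ell_m)+4100\,\kappa\sigma_m .$$

*Proof.* We have $|\gamma(a)|\le\Delta(a)+\Delta(\ell_m)$. By Lemma 6(b), all answers satisfy (1) with $b=\mu(\ell_m)$ and $\eta=4100\,\sigma_m+\Delta(\ell_m)/(8\kappa)$. By Lemma 2, $\eta\ge2^{-m}\ge1/T$. The optimizer therefore outputs an action with gap at most $\kappa\eta$. ∎

It remains to sum over the epochs.

*Proof of Theorem 1.* Assume $\mathcal E$, and let $M$ be the last epoch started. If $M=1$, then $T\le4n$ and $\mathcal R(T)\le T\le2\sqrt{nT}$. This suffices, since $n=O(QL^2)$.

Suppose then that $M\ge2$. We have $n4^{M-1}\le T$, so
$$2^M\le2\sqrt{T/n},\qquad 4^M\le T/Q.\tag{5}$$
In each round of epoch $m$, the player either plays $\ell_m$, or is in an experiment on some $(a,p)$ at a dose of at most $2p$. By Lemma 6(a), $r_t\le\Delta(\ell_m)+O(\kappa\sigma_m)$. Put
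$$A=\sum_{m=1}^M4^m\Delta(\ell_m),\qquad \Sigma=\sum_{m=1}^M4^m\sigma_m .$$
Then (E4) gives $\mathcal R(T)\le2nA+O(n\kappa\Sigma)+\lambda$. By Lemma 7,
$$A\le4+\sum_{m=1}^{M-1}4^{m+1}\Big(\tfrac18\Delta(\ell_m)+4100\,\kappa\sigma_m\Big)\le4+\frac A2+O(\kappa\Sigma).$$
Since $\Sigma\ge2$ and $\lambda\le n$, we obtain $\mathcal R(T)=O(n\kappa\Sigma)$. Finally, by (5) and $M\le J$,
$$\Sigma=\sum_{m=1}^M\big(2^m+J\,d(4^m)\big)\le4\sqrt{T/n}+J^2d(T/Q).$$
Thus $\mathcal R(T)=O\big(\kappa\sqrt{nT}+\kappa nJ^2d(T/Q)\big)$. Substituting $n=O(QL^2)$ and $J=O(L)$ completes the proof. ∎

## 4 Bounds for Special Cases

To apply Theorem 1 we only need an optimizer. We construct one for each of two standard classes.

### 4.1 Finitely many arms

Let $|\mathcal A|=K$, and let $\mathcal F$ contain all functions. Query every arm and output the arm $\hat a$ with the largest answer. Suppose that (1) holds with $\kappa=3$. Comparing the answers for $\hat a$ and $a^\star$ gives $\Delta(\hat a)\le2\eta+\Delta(\hat a)/3$, so $\Delta(\hat a)\le3\eta$. This is a $(K,3)$-optimizer, and with probability at least $1-\delta$,
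$$\mathcal R(T)=O\big(L\sqrt{KT}+L^4K\,d(T/K)\big).$$

### 4.2 Linear rewards

Let $\mathcal A\subset\mathbb R^k$ be finite, of any size, and let $\mu(a)=\langle\theta,a\rangle$. Only the total mean reward is assumed to be linear. The part paid within a given time may depend on $a$ arbitrarily.

We use elimination with approximately optimal designs, following Lattimore et al. (2020). We need the following fact (Todd, 2016; see also Lattimore et al., 2020). Any finite set of vectors spanning a space of dimension $r\ge1$ carries a distribution $\pi$, supported on $O(r\log 2r)$ of them, with two properties. The matrix $G=\sum_v\pi(v)vv^\top$ is invertible on the span, and $v^\top G^{-1}v\le2r$ for every $v$ in the set.

Write $\tilde a=(a,1)$, so that $\mu(a)-b$ is linear in $\tilde a$. Put $\kappa=16\sqrt{2(k+1)}$ and $\mathcal A_0=\mathcal A$. For $j=0,\dots,J-1$, take such a design $\pi$ for $\{\tilde a:a\in\mathcal A_j\}$ and query its support. From the answers $f(\cdot)$, compute
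$$F(a)=\tilde a^\top G^{-1}\sum_z\pi(z)\,\tilde z\,f(z),\qquad \mathcal A_{j+1}=\Big\{a\in\mathcal A_j:\ F(a)\ge\max_{\mathcal A_j}F-2^{-j}/4\Big\}.$$
Output any action in $\mathcal A_J$.

To verify the guarantee, suppose that $\mathcal A_j$ contains $a^\star$ and that all its gaps are at most $2^{-j}$. This is true for $j=0$. Suppose also that $\kappa\eta\le2^{-j}$. By (1), every answer in stage $j$ has error at most $2\cdot2^{-j}/\kappa$. Since $\sum_z\pi(z)(\tilde a^\top G^{-1}\tilde z)^2=\tilde a^\top G^{-1}\tilde a$, the Cauchy–Schwarz inequality gives, for all $a\in\mathcal A_j$,
$$|F(a)-(\mu(a)-b)|\le\sqrt{2(k+1)}\cdot\frac{2\cdot2^{-j}}{\kappa}=\frac{2^{-j}}8 .$$
Hence $\mathcal A_{j+1}$ contains $a^\star$, and all its gaps are at most $2^{-j-1}$.

The induction reaches the first $j$ with $2^{-j}<\kappa\eta$. This $j$ is at most $J$, because $\eta\ge1/T$. The sets are nested and nonempty, so the output has gap less than $\kappa\eta$. We thus have an optimizer with $Q=\Theta(k\log(2k)\log T)$, and Theorem 1 gives
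$$\mathcal R(T)=\widetilde O\big(k\sqrt T+k^{3/2}\,d(T/k)\big).$$
The first term is optimal up to logarithmic factors even without delays (Dani et al., 2008).

## 5 Discussion

We close by examining which parts of the guarantee could be improved.

### 5.1 A lower bound

The bound of Section 4.1 is tight up to logarithmic factors for every tail. The proof is in Appendix B.

**Theorem 8.** *Let $2\le K\le T$, and let $\psi:\{1,2,\dots\}\to[0,1]$ be nonincreasing. For every algorithm, even one that knows $\psi$, there is a $K$-armed instance with $\varphi\le\psi$ on which*
$$\mathbb E[\mathcal R(T)]=\Omega\bigg(\sqrt{KT}+\frac K{\log^3T}\sum_{1\le u\le T/K}\psi(u)\bigg).$$

### 5.2 Logarithmic regret

DOSE keeps testing arms that look very bad, so its regret is not logarithmic on easy instances. The next theorem, proved in Appendix C, shows that this is unavoidable.

**Theorem 9.** *For every $K\ge2$ there is an instance $I_0$, with no delay and with all suboptimal gaps equal to $1/4$, such that the following holds. If an algorithm has expected regret $R$ on $I_0$ over $T$ rounds, then it has expected regret at least $T/8-2R$ on an instance with $d=O(1+R^2/K^2)$ and all suboptimal gaps at least $1/4$. Both instances have nonnegative rewards and schedules that do not change with time.*

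Suppose that an algorithm guarantees expected regret $C(\sqrt{KT}+Kd)$ on all instances, where $C\ge1$. Then $R\le C\sqrt{KT}$, and the theorem gives
$$T/8\le3C\sqrt{KT}+O(CK+CR^2/K).$$
Once $T$ is a sufficiently large multiple of $C^2K$, this forces $R=\Omega(\sqrt{KT/C})$.

In the other direction, fix $K$. Suppose that an algorithm guarantees $O(\log T)+c(d)$ whenever the suboptimal gaps are at least $1/4$, with $c$ nondecreasing. Then $R=O(\log T)$, so $c(O(\log^2T))=\Omega(T)$. In other words, $c(d)\ge\exp(\Omega(\sqrt d))$ for large $d$.

### 5.3 Adaptive adversaries

Our adversary fixes the schedules in advance. This restriction is needed, for much the same reason as in bandits with an unknown amount of action-dependent corruption (He et al., 2022).

**Proposition 10.** *Suppose that an algorithm has expected regret $R$ on two arms with immediate, deterministic rewards $1/2$ and $1/4$. An adversary who chooses each schedule as a function of the past actions can force expected regret at least $T/8-R$, using delays of at most $16R$ rounds.*

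*Proof.* On the given instance, the second arm is pulled at most $N=\lfloor8R\rfloor$ times with probability at least $1/2$. Now change its reward to $3/4$. The adversary keeps a first-in-first-out queue that pays $1/4$ in every round. A pull of the first arm pays $1/4$ at once and adds $1/4$ to the queue. Each of the first $N$ pulls of the second arm adds $3/4$ to the queue. Later pulls of that arm pay $1/2$ at once and add $1/4$.

The backlog after a round never exceeds $N/2$, so no payment is more than $2N$ rounds late. The observations agree with those of the original instance until the second arm is pulled for the $(N+1)$-st time. With probability at least $1/2$ this never happens, and the regret is then at least $(T-N)/4$. ∎

In particular, regret $\widetilde O(\sqrt T+d)$ is impossible against such an adversary when $d$ is unknown.

### 5.4 Open questions

We have not determined the logarithmic factors, and ours are larger than those of Pike-Burke et al. (2018) for i.i.d. delays with known mean. Is $O(\sqrt{KT}+Kd)$ attainable without knowing $d$? For linear bandits, Theorem 8 with the standard basis as the action set gives a delay term of about $k\,d(T/k)$, which is a factor $\sqrt k$ below our upper bound. It would also be interesting to allow action sets that change from round to round.

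## A Concentration Inequalities

We use two standard martingale bounds.

**Lemma 11.** *Let $V_1,\dots,V_N\in[0,1]$ be adapted to a filtration, and let $m_t$ be the conditional mean of $V_t$ given the past. For every $x>0$:*

*(a) each of the events $\sum_t(V_t-m_t)\ge Nx$ and $\sum_t(V_t-m_t)\le-Nx$ has probability at most $e^{-2Nx^2}$;*

*(b) the event $\sum_tV_t\ge2\sum_tm_t+x$ has probability at most $e^{-x}$.*

Part (a) is the Azuma–Hoeffding inequality. For (b), the conditional mean of $e^{V_t}$ is at most $1+(e-1)m_t\le e^{2m_t}$. Hence $\exp\big(\sum_t(V_t-2m_t)\big)$ has mean at most $1$, and Markov's inequality applies.

## B Tightness of the Regret Bound

We prove Theorem 8 by a reduction from set disjointness, like the one that Alon et al. (1999) use for the largest frequency in a stream. In this problem Alice holds $x\in\{0,1\}^K$ and Bob holds $y\in\{0,1\}^K$. They must decide whether $x_i=y_i=1$ for some $i$. Every public-coin protocol that is correct with probability at least $2/3$ on all inputs exchanges at least $c_0K$ bits in the worst case, for a universal $c_0>0$ (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).

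The bound $\Omega(\sqrt{KT})$ holds for Bernoulli arms without delay (Auer et al., 2002). Moreover,
$$\sum_{1\le u\le T/K}\psi(u)\le(1+\ln T)\max_{1\le W\le T/K}W\psi(W).$$
It therefore suffices to prove the bound $\Omega(KW\psi(W)/\ln^2T)$ for each integer $W\le T/K$ with $\psi(W)>0$.

Let $C$ be a large constant. If $W\le C\ln^2T$, the bound follows from $\sqrt{KT}\ge K$. If $K\le C\ln^2T$, let one of the first two arms pay $\psi(W)$ at lag $W$, and let all other arms pay nothing. The first $W$ observations are zero, so one of these two instances forces expected regret at least $W\psi(W)/2$. We may thus assume that $K,W>C\ln^2T$. In particular, $T$ is large.

**The delay distribution.** We choose delays that can be routed through a coarse grid of times, using the convolution property of discrete Gaussians (cf. Peikert, 2010). Set
$$D=\lfloor W/4\rfloor,\qquad h=\Big\lfloor\frac D{3\ln T}\Big\rfloor,\qquad\omega=h\sqrt{2\ln T},\qquad G(z)=e^{-\pi z^2/\omega^2}.$$
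Consider two rules for the arrival time $v\in\mathbb Z$ of a reward generated in round $t$.

- The *direct rule* picks $v$ with probability proportional to $G\big((v-t-2D)/\sqrt2\big)$.
- The *relay rule* picks $r\in h\mathbb Z$ with probability proportional to $G(r-t-D)$, and then picks $v$ with probability proportional to $G(v-r-D)$.

The normalizing constant in the second step of the relay rule does not depend on $r$. Completing the square gives
$$G(r-t-D)\,G(v-r-D)=G\Big(\frac{v-t-2D}{\sqrt2}\Big)\,e^{-2\pi(r-(t+v)/2)^2/\omega^2}.$$
By Poisson summation, for every real $z$,
$$\sum_{r\in h\mathbb Z}e^{-2\pi(r-z)^2/\omega^2}=\frac{\omega}{h\sqrt2}\sum_{j\in\mathbb Z}T^{-\pi j^2}\cos\frac{2\pi jz}h=\frac{\omega}{h\sqrt2}\big(1\pm O(T^{-3})\big).$$
The two laws of $v$ are therefore within $O(T^{-3})$ in total variation.

Next we make both rules causal. In the direct rule, clip $v-t$ to $[0,4D]$. In the relay rule, replace an $r<t$ by the first grid point at or after $t$, and replace a $v<r$ by $r$. All the normalizing constants are $\Omega(1)$, and the weight moved is $O((1+\omega)G(D))$. Since $G(D)\le T^{-14}$ and $\omega\le T$, the modified rules are still within $O(T^{-3})$ of each other.

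**The instances.** Given $(x,y)$, a pull of arm $i$ generates the reward $\psi(W)$ with probability $(x_i+y_i)/2$, and zero otherwise. The reward arrives according to the modified direct rule. All lags are at most $W$, so $\varphi\le\psi$. If $x$ and $y$ intersect, every arm outside the intersection has gap at least $\psi(W)/2$.

**The protocol.** Let $N=\lfloor cKh/\ln T\rfloor$ for a small constant $c$. Then $N\le T$ and, for $C$ large enough, $N=\Omega(KW/\ln^2T)$. Suppose that some algorithm has expected regret at most $N\psi(W)/10$ on all these instances. Alice and Bob simulate its first $N$ rounds with public randomness, using the modified relay rule.

When arm $i$ is pulled, a fair public coin assigns the pull to Alice or to Bob. The pull generates a reward exactly when its owner's $i$-th bit is $1$. Its grid point $r$ is drawn publicly. In each round $r\in h\mathbb Z$, after the pull, both parties announce how many of their rewards were routed to $r$. They then draw that many arrival times publicly. This simulates the relay rule exactly, because the rewards routed to $r$ have i.i.d. arrival times that are not earlier than $r$. Both parties know every observation, and hence every action.

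Finally, they choose one of the $N$ rounds uniformly and exchange their bits for the arm pulled in that round. They report an intersection if both bits are $1$.

This protocol never errs on disjoint inputs. On intersecting inputs, the regret assumption shows that it would succeed with probability at least $4/5$ under the direct rule. Passing to the relay rule changes this probability by $O(NT^{-3})$, so it remains above $2/3$. The protocol exchanges at most $2(N/h)\lceil\log_2(T+1)\rceil+2$ bits. This is less than $c_0K$ when $c$ is small and $C$ is large, a contradiction. Some instance therefore has expected regret greater than $N\psi(W)/10$. ∎

## C The Cost of Adaptivity on Easy Instances

We prove Theorem 9. Let $Z$ have density $f(z)=4\sin^2(2\pi z)$ on $[0,1/2]$, so that $\mathbb E[Z]=1/4$. Extended by zero, $\sqrt f$ is absolutely continuous, and its derivative has squared $L^2$ norm $4\pi^2$. For every shift $h$, therefore,
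$$1-\int\sqrt{f(z)f(z-h)}\,dz=\frac12\int\Big(\sqrt{f(z)}-\sqrt{f(z-h)}\Big)^2dz\le2\pi^2h^2\le20h^2.\tag{6}$$

In $I_0$, arm $1$ immediately pays $Z+1/4$, and every other arm immediately pays $Z$, with a fresh $Z$ in each round. If the expected regret is $R$, then some arm $i\ge2$ is pulled at most $4R/(K-1)\le8R/K$ times in expectation. Put $N=\lfloor32R/K\rfloor$, and let $\mathcal G$ be the event that arm $i$ is pulled at most $N$ times. By Markov's inequality, $\mathcal G$ has probability at least $3/4$ on $I_0$.

Let $D=160(N+1)^2$. The instance $I_1$ is the same as $I_0$, except that arm $i$ also pays $1/(2D)$ at each of the lags $1,\dots,D$. Its total reward is at most $1$ and has mean $3/4$, so every other arm has gap at least $1/4$. The mean delay is $(D+1)/4=O(1+R^2/K^2)$.

Fix the algorithm's internal randomness, and stop the game just before the $(N+1)$-st pull of arm $i$. The stopped sequence of observations determines whether $\mathcal G$ occurs. Given any history, the law of $Y_t$ on $I_1$ is its law on $I_0$ shifted by
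$$h_t=\frac1{2D}\,\big|\{s:\ t-D\le s<t,\ a_s=i\}\big| .$$
Along every stopped history, $h_t\le N/(2D)$ and $\sum_th_t\le N/2$. Let $\rho_t=\int\sqrt{p_tq_t}$, where $p_t$ and $q_t$ are the two conditional densities of $Y_t$, and set $\rho_t=1$ after stopping. By (6), along every history,
$$\prod_t\rho_t\ge1-20\sum_th_t^2\ge1-\frac{5N^2}D\ge\frac{31}{32}.$$
The Hellinger affinity of the two stopped processes equals the mean of $\prod_t\rho_t$ under the process with conditional densities $\sqrt{p_tq_t}/\rho_t$. It is thus at least $31/32$, and the total variation distance is at most $\sqrt{1-(31/32)^2}\le1/4$.

Averaging over the internal randomness, $\mathcal G$ has probability at least $1/2$ on $I_1$. Since $N\le16R$, the expected regret on $I_1$ is at least $(T-N)/8\ge T/8-2R$. ∎
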